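# The Value of Attribution in Online Influence Maximization under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Online influence maximization (OIM) under the linear threshold (LT) model has been studied with node-level feedback, which shows who adopted and when. We ask what the learner gains if each adopter also names the neighbor who tipped her over her threshold. With this *attribution feedback*, our algorithm LT-PathElim has regret $\tilde O(n\sqrt{KT}+K^5n^2)$ against the exact optimum on every directed graph, where $n$ is the number of nodes, $K$ the seed budget and $T$ the number of rounds. Per user, the leading term depends on the network only through a logarithm. For every fixed $K$ and $T\ge n$, we show that the minimax regret is $\tilde\Theta(n\sqrt T+n^2)$ with attribution and $\Omega(n^{3/2}\sqrt T)$ with node-level feedback. Once $T\ge n^2$, attribution is thus worth a factor of at least $\sqrt n$ and is as good as full information, up to logarithms.

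## 1 Introduction

A company that advertises by word of mouth gives its product to a few seed users and hopes that many others follow. Influence maximization asks for the seed set with the largest expected spread, usually under the independent cascade (IC) model or the LT model [9]. In OIM the edge weights are unknown, and the company learns them while running its campaigns.

What it can learn depends on what it sees. Most work on IC assumes that individual edges are observed [13, 14]. Li, Kong, Tang, Li and Chen [11] argued that under LT it is hard to single out the neighbor behind an adoption, and formulated the problem with node-level feedback. Yet a company can pay for this information, for example with referral codes or a question at checkout. How much is it worth?

We show that it removes almost the whole cost of exploration. For a single seed and $T\ge n$, our results and standard bandit and expert bounds give the following minimax rates over $n$-node graphs.

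| Feedback | Minimax regret |
|---|---|
| Number of adopters only | $\Theta(n^{3/2}\sqrt T)$ |
| Node-level | $\Theta(n^{3/2}\sqrt T)$ |
| Attribution | $\tilde\Theta(n\sqrt T+n^2)$ |
| Full information | $\tilde\Theta(n\sqrt T)$ |

The last two rows, and the lower bounds in the first two, hold for every fixed $K$.

The reason is specific to LT. The potential influencers of a user form a single random chain, and a seed far up the chain reveals what a lower seed would have done for that user. Seed sets are therefore ordered along each chain, and the cost of evaluating them with one another's cascades is a harmonic sum. The difficulty is that the order is random, hidden and different for each user. Moreover, seeds block one another and the graph may have cycles.

**Related Work.** For node-level feedback, Li et al. [11] state the bound $\tilde O(n^{7/2}\sqrt{mT})$, where $m$ is the number of edges. Feng and Chen [7] obtain $\tilde O(n\sqrt{dT})$ for a single target node in acyclic linear models of in-degree $d$. Yang, Wang and Truong [15] give asymptotic bounds on scaled regret under LT. They note that two edges always observed together cannot be told apart, an effect that our node-level lower bound exploits. Under IC, bounds polynomial in the graph size are known for both edge-level [13, 14] and node-level feedback [16], and Vaswani et al. [12] compare the two in terms of estimation error. We know of no earlier regret separation between them under LT.

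Writing the LT spread as a sum over simple paths is due to [3, 8]. Our harmonic sum is related to those used for feedback graphs [1]. The closest algorithmic work is by Cohen, Hazan and Koren [5], who use elimination with hidden feedback graphs. They need the graphs to be independent of the rewards, and show that side observations can otherwise be useless. Here, whether the reward of a seed set is revealed can be correlated with its value, so we work with paths instead. We also borrow low-variance elimination from [6], weight doubling from [4], and regularized importance weights from [10].

## 2 Setting

Let $G=(V,E)$ be a directed graph with $n$ nodes and weights $w(e_{u,v})\ge0$ satisfying $\sum_u w(e_{u,v})\le1$. Each node $v$ draws an independent uniform threshold $\theta_v\in[0,1]$. Let $S_\tau$ be the active set at time $\tau$, where $S_0$ is the seed set and $S_{-1}=\emptyset$. An inactive node $v$ joins $S_{\tau+1}$ if $\sum_{u\in S_\tau}w(e_{u,v})\ge\theta_v$. The spread $r(S)$ is the expected final number of active nodes, and $p(S)=r(S)/n$.

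*Node-level feedback* is the sequence $S_0,S_1,\dots$. Under *attribution feedback*, each activated non-seed $v$ also names one neighbor. She adds up the weights of her in-neighbors in order of activation, breaking ties in a fixed order, and names the one who brings the sum to $\theta_v$. Seeds and inactive nodes report nothing.

We use the live-edge description [9]. Each $v$ independently picks a *parent*, which is $u$ with probability $w(e_{u,v})$ and nobody with the remaining probability. The edge from the parent is *live*. A non-seed becomes active one step after her parent and names that parent. The feedback has the same law in both descriptions. Indeed, given the history up to time $\tau$, inactive nodes act independently in both, and $v$ is activated next and names $u\in S_\tau\setminus S_{\tau-1}$ with probability
$$\frac{w(e_{u,v})}{1-\sum_{u'\in S_{\tau-1}}w(e_{u',v})}.$$
*Full information* means seeing the parent of every node.

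The action set $\mathcal A$ is any family of seed sets of size at most $K$. The setting of [11] is $\mathcal A_K=\{S:|S|\le K\}$. In round $t$ the learner plays $S^{(t)}\in\mathcal A$, and the parents are drawn afresh. We use the unscaled regret
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal A}r(S)-r(S^{(t)})\Big).$$

## 3 LT-PathElim Algorithm

We first describe what a cascade reveals about seed sets that were not played.

A *path* $P=(v_0,\dots,v_i)$, $i\ge0$, is always directed and simple. Its *root* is $v_0$ and its *body* is $\{v_1,\dots,v_i\}$. Let $Y(P)$ indicate that all its edges are live. Put $w(P)=\prod_{e\in P}w(e)=\mathbb E\,Y(P)$ and $\pi(P)=w(P)/n$.

Let $\mathcal P(S)$ be the set of paths with root in $S$ and body disjoint from $S$. Following parents backwards shows that, for any assignment of parents, each active node is the end of exactly one live path of $\mathcal P(S)$, and each inactive node of none. Hence
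$$\sum_{P\in\mathcal P(S)}Y(P)\le n,\qquad p(S)=\sum_{P\in\mathcal P(S)}\pi(P).\tag{1}$$
Attribution feedback for $S$ is exactly the list of live paths in $\mathcal P(S)$.

In a round with seed set $S'$, call $P$ *exposed*, written $I(P)=1$, if some live path $Q$ ends at the root of $P$ and the concatenation $QP$ is a path in $\mathcal P(S')$. The learner can read both $I(P)$ and $I(P)Y(P)$ from the feedback. The indicator $I(P)$ depends only on $S'$ and the parents of nodes outside the body of $P$, whereas $Y(P)$ depends only on the parents of nodes inside it. So **$I(P)$ and $Y(P)$ are independent**, even on graphs with cycles.

For a distribution $\mu$ on seed sets, let $a_\mu(P)$ be the probability that $P$ is exposed when $S'\sim\mu$. Given $\epsilon>0$, define
$$\Psi_\mu(S)=\sum_{P\in\mathcal P(S)}\frac{\pi(P)}{a_\mu(P)+\epsilon}.$$
This quantity controls how well $S$ can be evaluated by playing $\mu$.

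**Estimate$(\mu,N)$.** Play $N$ rounds from $\mu$, and let $\hat a(P)$ be the fraction in which $P$ is exposed. Play $N$ more rounds from $\mu$, indexed by $t$, and return for every $S$
$$\hat p(S)=\frac1{nN}\sum_{t=1}^N\sum_{P\in\mathcal P(S)}\frac{I_t(P)Y_t(P)}{\hat a(P)+\epsilon}.$$

**Lemma 1.** *If $N\epsilon\ge2$, then $\mathbb E|\hat p(S)-p(S)|\le4\sqrt{\Psi_\mu(S)/N}+2\epsilon\Psi_\mu(S)$.*

The algorithm keeps a family $\mathcal B$ of surviving seed sets and looks for a $\mu$ that makes $\Psi_\mu$ small on all of $\mathcal B$. This requires rough estimates of the path weights. Seeding single nodes would supply them but would cost too much regret, so we assemble them from cascades of surviving sets.

**Survey$(\mathcal B,k)$.** For each node $s$ that occurs in some set of $\mathcal B$, do the following, always with fresh rounds.

1. Fix $S^s\in\mathcal B$ containing $s$ and play it $k$ times. For a path $P$ rooted at $s$, let $F(P)$ be its edges that enter $S^s$, and let $P^\circ$ be its other edges. Let $\hat y(P)$ be the fraction of these rounds in which all of $P^\circ$ is live. This is observable, because deleting $F(P)$ cuts $P$ into paths of $\mathcal P(S^s)$.
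2. For each $b\in S^s\setminus\{s\}$, fix $S^{s,b}\in\mathcal B$ containing $s$ but not $b$, if there is one, and play it $k$ times. For an edge $e$ entering $b$, let $N_e$ be the number of these rounds that expose $e$. Let $\hat w(e)$ be the fraction of those $N_e$ rounds in which $e$ is live, or $0$ if $N_e=0$.
3. For paths $P$ rooted at $s$, return $\tilde w(P)=\hat y(P)\prod_{e\in F(P)}\hat w(e)$.

A survey takes at most $nKk$ rounds.

**Lemma 2.** *Fix $S\in\mathcal B$ and $\phi:\mathcal P(S)\to[0,1]$. Let*
$$f=\frac1n\sum_{P\in\mathcal P(S)}\phi(P)w(P),\qquad \tilde f=\frac1n\sum_{P\in\mathcal P(S)}\phi(P)\tilde w(P).$$
*Then $\mathbb E\tilde f\le f$ and $\mathbb E(f/2-\tilde f)_+\le3K^3/k$.*

> **Algorithm 1: LT-PathElim**
>
> Set $\mathcal B=\mathcal A$ and $J=\lceil32\ln(|\mathcal A|T^2)\rceil$. Run phases $\ell=1,2,\dots$, stopping as soon as $T$ rounds have been played.
>
> 1. Set $\Delta=2^{-\ell}$, $\Lambda=\ell+14$, $C=768\Lambda$, $\epsilon=\Delta/(16C)$, $k=3K^3/\epsilon$ and $N=1024C/\Delta^2$. Clear all flags.
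> 2. For $j=1,\dots,J$:
>    - Let $\mu_j(S)\propto2^{c(S)}$ on $\mathcal B$, where $c(S)$ is the number of flags on $S$.
>    - Compute exposure frequencies $\hat a$ from $2/\epsilon$ rounds of $\mu_j$, and $\tilde w$ from a fresh Survey$(\mathcal B,k)$.
>    - Add a flag to each $S\in\mathcal B$ with $\tilde\Psi(S):=\frac1n\sum_{P\in\mathcal P(S)}\frac{\tilde w(P)}{\hat a(P)+\epsilon}>16\Lambda$.
> 3. Let $\bar\mu=\frac1J\sum_j\mu_j$. Run Estimate$(\bar\mu,N)$ $J$ times, and let $\check p(S)$ be the median output.
> 4. Remove from $\mathcal B$ every $S$ with $\check p(S)<\max_{S'\in\mathcal B}\check p(S')-2\Delta$.

### 3.1 Regret Analysis

The analysis rests on the following property of the LT model. On average, every distribution over seed sets is a good design for evaluating its own members.

**Theorem 1 (path coverage).** *For every graph, weight vector, distribution $\mu$ and $\epsilon>0$,*
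$$\mathbb E_{S\sim\mu}\Psi_\mu(S)\le\ln(1+1/\epsilon).$$

Step 2 of the algorithm turns this average bound into a uniform one.

**Lemma 3.** *In each phase, conditionally on the past, with probability at least $1-2/T^2$ we have $\Psi_{\bar\mu}(S)\le C$ for all $S\in\mathcal B$.*

**Theorem 2.** *For every graph, weight vector, action set and $T\ge2$, LT-PathElim satisfies*
$$R(T)=O\Big(n\sqrt{T\log(|\mathcal A|T)\log T}+K^4n^2\log(|\mathcal A|T)\log^2T\Big)=\tilde O\big(n\sqrt{KT}+K^5n^2\big).$$
*If $\Delta_{\min}$ is the smallest positive gap between the optimal spread and the spread of a set in $\mathcal A$, and $\lambda=\log_2(8n/\Delta_{\min})$, then also*
$$R(T)=O\Big(n^2\big(\lambda/\Delta_{\min}+K^4\lambda^2\big)\log(|\mathcal A|T)\Big).$$

The algorithm needs to know neither the edges nor $\Delta_{\min}$. Proofs and discussions are in Appendix A.

## 4 Lower Bounds

**Theorem 3.** *Let $n\ge8K$, $T\ge n$ and $x=\lfloor n/(4K)\rfloor$. In each case below there is an $n$-node acyclic graph on which every algorithm has the stated regret for some weight vector.*

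- *(a) With full information and action set $\mathcal A_K$: $R(T)\ge x\sqrt T/28$.*
- *(b) With node-level feedback and action set $\mathcal A_K$: $R(T)\ge x^{3/2}\sqrt T/80$.*
- *(c) With attribution feedback and action set $\mathcal A_K$: $R(T)\ge nx/4$.*
- *(d) With full information and a suitable family of $2^K$ sets of size $K$: $R(T)\ge n\sqrt{KT}/24$.*

Full information determines attribution feedback, so (a) and (c) show that Theorem 2 is tight up to logarithms for fixed $K$. Part (b) gives the separation. Part (d) shows that the factor $\sqrt{\log|\mathcal A|}$ is necessary for general action sets. The proof is in Appendix B.

## 5 Conclusion

For a fixed budget, attribution lets an LT learner match the full-information minimax regret up to logarithms and an unavoidable additive $\tilde\Theta(n^2)$. Activation times alone do not. Our bounds do not determine the best dependence on a growing $K$, either in the additive term or in the leading term for the particular family $\mathcal A_K$. It is also open what happens when each adopter names her influencer only with some probability.

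## A Analysis and Discussions of LT-PathElim

### A.1 Proof of Theorem 1

Draw the parents and an independent uniform node $z$. The live paths ending at $z$ form a chain $P_0,\dots,P_h$, where $P_i$ has $i$ edges and extends $P_{i-1}$ backwards. Put
$$m_i=\mu\{S:P_i\in\mathcal P(S)\},\qquad M_i=\sum_{j\ge i}m_j.$$
Each $S$ is counted for at most one $i$, so $M_0\le1$.

Fix a path $P$ with $i$ edges and $w(P)>0$. Let $\mathcal E_P$ be the event that $P$ is live and ends at $z$. It has probability $\pi(P)$. On $\mathcal E_P$ we have $P_i=P$, and a seed set $S'$ exposes $P$ exactly when $P_j\in\mathcal P(S')$ for some $j\ge i$. Exposure of $P$ is independent of $\mathcal E_P$, so
$$a_\mu(P)=\mathbb E[M_i\mid\mathcal E_P].$$
On $\mathcal E_P$, the variable $m_i$ equals the constant $\mu\{S:P\in\mathcal P(S)\}$. Jensen's inequality now gives
$$\mathbb E_{S\sim\mu}\Psi_\mu(S)=\sum_P\mathbb P(\mathcal E_P)\frac{\mu\{S:P\in\mathcal P(S)\}}{a_\mu(P)+\epsilon}\le\mathbb E\sum_{i=0}^h\frac{m_i}{M_i+\epsilon}.$$
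The $i$-th term is at most $\int_{M_{i+1}}^{M_i}\frac{dt}{t+\epsilon}$, so the sum is at most $\ln(1+1/\epsilon)$. ∎

### A.2 Proof of Lemma 1

Write $a=a_\mu$ and $\Psi=\Psi_\mu(S)$. All sums are over $\mathcal P(S)$. By independence of $I(P)$ and $Y(P)$, the mean of $\hat p(S)$ given $\hat a$ is
$$\bar p=\sum_P\pi(P)\frac{a(P)}{\hat a(P)+\epsilon}.$$
For each path, Cauchy–Schwarz and Lemma 4 (Appendix C) give
$$\mathbb E\Big|\frac{a}{\hat a+\epsilon}-1\Big|\le\mathbb E\frac{|\hat a-a|+\epsilon}{\hat a+\epsilon}\le\frac{2(\sqrt{a/N}+\epsilon)}{a+\epsilon}.$$
Since $\sum_P\pi(P)\le1$, another application of Cauchy–Schwarz yields $\mathbb E|\bar p-p(S)|\le2\sqrt{\Psi/N}+2\epsilon\Psi$.

Given $\hat a$, the estimate is an average of $N$ independent copies of $W=\frac1n\sum_P\frac{I(P)Y(P)}{\hat a(P)+\epsilon}$. By (1), this sum has at most $n$ nonzero terms. Therefore
$$\mathbb EW^2\le\frac1n\sum_P\mathbb E\frac{I(P)Y(P)}{(\hat a(P)+\epsilon)^2}\le\sum_P\frac{4\pi(P)a(P)}{(a(P)+\epsilon)^2}\le4\Psi.$$
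Hence $\mathbb E|\hat p(S)-\bar p|\le2\sqrt{\Psi/N}$. ∎

### A.3 Proof of Lemma 2

Fix $s\in S$, and let $f_s,\tilde f_s$ be the contributions of paths rooted at $s$. For each such $P\in\mathcal P(S)$, the set $F(P)$ lies in the set $\mathcal F$ of edges entering $S^s\setminus S$. These edges have at most $K-1$ distinct heads $b$. Each $S^{s,b}$ exists, because $S$ is a possible choice.

Let $\mathcal G$ record, for each such $b$, which edges into $b$ are exposed in each round of $S^{s,b}$. This is independent of the parents of $b$ in those rounds. Given $\mathcal G$, the estimates for different heads are independent of each other and of $\hat y$. For edges $e,e'$ with the same head and $N_e,N_{e'}\ge1$,
$$\mathbb E[\hat w(e)\mid\mathcal G]=w(e),\qquad \mathbb E[\hat w(e)\hat w(e')\mid\mathcal G]\le w(e)w(e')+\mathbf 1\{e=e'\}\frac{w(e)}{N_e}.\tag{2}$$
The inequality holds because rounds are independent and two distinct edges into $b$ are never live together. In particular $\mathbb E\tilde w(P)\le w(P)$, which proves the first claim.

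**Discarding rarely exposed edges.** For $e=e_{u,b}\in\mathcal F$, let $\alpha(e)$ be the probability that some live path from $s$ to $u$ avoids $b$. The part of such a path starting at its last node in $S^{s,b}$ exposes $e$. So $N_e$ stochastically dominates $\mathrm{Bin}(k,\alpha(e))$.

Call $e$ *good* if $N_e\ge\max\{K,k\alpha(e)/2\}$. Then
$$\alpha(e)\,\mathbb P(e\text{ is not good})\le2K/k.$$
This is immediate if $k\alpha(e)<2K$. Otherwise Chebyshev's inequality bounds the probability by $4/(k\alpha(e))$, and $K\ge2$ because $\mathcal F$ is nonempty.

The probability that some live path rooted at $s$ contains $e$ is at most $\alpha(e)w(e)$. By (1) applied to $\{s\}$, the paths rooted at $s$ that contain $e$ therefore have total $\pi$-mass at most $\alpha(e)w(e)$.

Let $\mathcal Q$ be the set of paths $P\in\mathcal P(S)$ rooted at $s$ for which every edge of $F(P)$ is good. Put
$$g=\sum_{P\in\mathcal Q}\phi(P)\pi(P),\qquad X=\frac1n\sum_{P\in\mathcal Q}\phi(P)\tilde w(P).$$
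Then $g\le f_s$, $X\le\tilde f_s$ and $\mathbb E[X\mid\mathcal G]=g$. The weights into each head sum to at most one, so
$$\mathbb E(f_s-g)\le\frac{2K}{k}\sum_{e\in\mathcal F}w(e)\le\frac{2K(K-1)}k.\tag{3}$$

**The variance of $X$.** For a set $H$ of edges with distinct heads, let $\mathbb P_H$ be the law of the parents when the edges of $H$ are forced to be live and all other nodes draw as usual. For $H\subseteq\mathcal F$, write $N_H=\prod_{e\in H}N_e$. Separating equal and distinct rounds gives
$$\mathbb E[\hat y(P)\hat y(Q)]\le\mathbb P(P^\circ\text{ live})\Big(\mathbb P(Q^\circ\text{ live})+\tfrac1k\mathbb P_{P^\circ}(Q^\circ\text{ live})\Big).$$
Multiply by the factors from (2), one for each head, and expand. For $P,Q\in\mathcal Q$ we obtain
$$\mathbb E[\tilde w(P)\tilde w(Q)\mid\mathcal G]\le w(P)\sum_{H\subseteq F(P)\cap F(Q)}\frac{\mathbb P_H(Q\text{ live})+\frac1k\mathbb P_{H\cup P^\circ}(Q\text{ live})}{N_H}.$$
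Fix $P$ and $H\subseteq F(P)$. Sum each of the two probabilities over the paths $Q\in\mathcal Q$ containing $H$, with weights $\phi(Q)/n$.

- The sum of the second probability is at most $1$, since (1) holds for every assignment of parents.
- If $H=\emptyset$, the sum of the first probability is $g$.
- If $H\ne\emptyset$, the sum of the first probability is at most $\sum_{e\in H}\alpha(e)$. By (1), it is at most the $\mathbb P_H$-probability that some such $Q$ is live. Let $e_{u,b}$ be the first edge of $H$ on that path. The part from $s$ to $u$ avoids every head of $H$, so it avoids $b$ and is live without any forcing.

The second case contributes $g^2$ to $\mathbb E[X^2\mid\mathcal G]$. Summing the others over $H$ gives
$$\mathrm{Var}(X\mid\mathcal G)\le\sum_{P\in\mathcal Q}\phi(P)\pi(P)\Big(\frac1k+\sum_{e\in F(P)}\frac{\alpha(e)}{N_e}\Big)\prod_{e\in F(P)}\Big(1+\frac1{N_e}\Big)\le\frac{6Kg}k.$$
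Here we used $|F(P)|\le K-1$, $\alpha(e)/N_e\le2/k$ and $(1+1/K)^{K-1}\le3$.

**Conclusion.** For $g>0$ we have $(g/2-X)_+\le(g-X)^2/(2g)$, and for $g=0$ the left side vanishes. Hence $\mathbb E(g/2-X)_+\le3K/k$. Together with (3),
$$\mathbb E(f_s/2-\tilde f_s)_+\le\frac{K(K-1)+3K}{k}\le\frac{3K^2}k.$$
Summing over $s\in S$ completes the proof. ∎

### A.4 Proof of Lemma 3

The parameters satisfy $\ln(1+1/\epsilon)=\ln(1+12288(\ell+14)2^\ell)\le\Lambda$. All statements about iteration $j$ are conditional on the earlier iterations.

**No set receives many flags.** The estimates $\hat a$ and $\tilde w$ are independent, so Lemmas 2 and 4 give $\mathbb E\tilde\Psi(S)\le2\Psi_{\mu_j}(S)$. By Theorem 1 and Markov's inequality, the sets flagged in iteration $j$ have expected $\mu_j$-mass at most $1/8$. After $J$ iterations we thus have $\mathbb E\sum_S2^{c(S)}\le|\mathcal A|(9/8)^J$. With probability at least $1-1/T^2$, every $S$ satisfies
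$$c(S)\le\log_2(|\mathcal A|T^2)+J\log_2(9/8)<J/4.\tag{4}$$

**Poorly covered sets are usually flagged.** Call iteration $j$ *poor* for $S$ if $\Psi:=\Psi_{\mu_j}(S)>384\Lambda$. Let $\hat\Psi=\sum_{P\in\mathcal P(S)}\pi(P)/(\hat a(P)+\epsilon)$. By Cauchy–Schwarz,
$$\Psi^2\le\hat\Psi\cdot\sum_{P\in\mathcal P(S)}\pi(P)\frac{\hat a(P)+\epsilon}{(a_{\mu_j}(P)+\epsilon)^2}.$$
The last sum has mean $\Psi$, so $\hat\Psi\ge\Psi/8$ with probability at least $7/8$.

Given $\hat a$, apply Lemma 2 with $\phi=\epsilon/(\hat a+\epsilon)$. It gives $\mathbb E(\hat\Psi/2-\tilde\Psi(S))_+\le1$, so $\tilde\Psi(S)\ge\hat\Psi/2-8$ with probability at least $7/8$. In a poor iteration, then, with probability at least $3/4$ we have $\tilde\Psi(S)>24\Lambda-8\ge16\Lambda$, and $S$ is flagged.

Let $J_S$ be the number of poor iterations for $S$. By the Azuma–Hoeffding inequality, $c(S)\ge\frac34J_S-J/8$ except with probability $e^{-J/32}\le1/(|\mathcal A|T^2)$. A union bound and (4) show that, with probability at least $1-2/T^2$, we have $J_S<J/2$ for all $S$.

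Finally, $a_\mu$ is linear in $\mu$. So $a_{\bar\mu}+\epsilon$ is at least half the average of $a_{\mu_j}+\epsilon$ over the iterations that are not poor for $S$. Convexity of $t\mapsto1/t$ gives $\Psi_{\bar\mu}(S)\le2\cdot384\Lambda=C$. ∎

### A.5 Proof of the Regret

On the event of Lemma 3, Lemma 1 bounds the expected error of each estimate by $4\sqrt{C/N}+2\epsilon C=\Delta/4$. Each estimate is therefore within $\Delta$ of $p(S)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\Delta$ with probability at most $e^{-J/8}$.

All medians of a phase are thus accurate except with probability $3/T^2$. At most $T$ phases begin, so failures contribute at most $3n$ to the regret.

Suppose there is no failure. Then an optimal set is never removed, and every survivor of phase $\ell$ has $p$-value within $4\cdot2^{-\ell}$ of the optimum. Only surviving sets are played, so each round of phase $\ell$ costs at most $8n2^{-\ell}$. The phase lasts at most
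$$J(nKk+2/\epsilon+2N)=O\big(J\ell(nK^42^\ell+4^\ell)\big)$$
rounds. For any integer $\ell_0\ge0$, it follows that
$$R(T)\le O\big(K^4n^2J\ell_0^2+nJ\ell_02^{\ell_0}\big)+8nT2^{-\ell_0}+3n,$$
where the middle term accounts for the phases after $\ell_0$.

Taking $\ell_0=\max\{0,\lfloor\log_4(T/(J\log_2T))\rfloor\}$ gives the first bound of Theorem 2, and $|\mathcal A|\le(n+1)^K$ gives its $\tilde O$ form. For the second bound take $\ell_0=\lfloor\lambda\rfloor$. Later phases play only optimal sets, so the middle term can be dropped. ∎

### A.6 Discussions

**The table in Section 1.** For $K=1$, the MOSS algorithm [2] has regret $O(\sqrt{nT})$ on $n$ arms with rewards in $[0,1]$. Applied to the fraction of adopters, it gives $O(n^{3/2}\sqrt T)$, which matches Theorem 3(b). With full information, exponential weights gives $O(n\sqrt{T\log|\mathcal A|})$.

**Computation.** Every nonzero term in the algorithm's sums comes from a subpath of an observed path, or from at most $K$ observed paths joined together. The running time is therefore polynomial in $n$ and $T$ for fixed $K$. It is exponential in $K$, and the offline problem is already NP-hard [9].

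**The GOM property.** We quote the bound of [11] as stated and do not rely on it. Their Theorem 1, the GOM bounded smoothness property, fails as printed. Take seed $s$ and weights $w(e_{s,u})=1$, $w(e_{s,v})=1-\eta$, $w(e_{u,v})=0$, and raise the last weight to $\eta<1/2$. The spread changes by $\eta$, while the stated upper bound is $2\eta^2$.

## B Proof of Theorem 3

**The graph for (a) and (b).** Take a ladder with layers $\{u_i^+,u_i^-\}$ for $i=0,\dots,x$. For $i<x$, both nodes of layer $i$ point to both nodes of layer $i+1$ with weight $\rho/2$, where $\rho=1-1/x\ge1/2$. Each node of layer $x$ points to $x-1$ private leaves with weight $1$. Add $K-1$ disjoint out-stars, each with $3x$ nodes and weights $1$. This uses at most $4xK\le n$ nodes, and the remaining nodes are isolated. Call this weight vector $w^0$.

In an acyclic graph, (1) gives $r(\{u\})=1+\sum_vw(e_{u,v})r(\{v\})$. Since $1+\rho x=x$, every ladder node has spread exactly $x$.

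For $i<x$ and $0<\eta\le1/8$, define $w^{i,\pm}$ by adding $\eta$ to both edges leaving $u_i^\pm$ and subtracting $\eta$ from both edges leaving $u_i^\mp$. These two nodes then have spreads $x+2\eta x$ and $x-2\eta x$. By the recursion, no other single-node spread changes.

Let $S^\pm$ consist of $u_i^\pm$ and all the star centers. The spread is subadditive by (1). Under $w^{i,\pm}$, a set that misses a center therefore loses at least $3x/2$, and every set other than $S^\pm$ loses at least $2\eta x$.

Suppose that, for both signs, the KL divergence from the law of the history under $w^0$ to its law under $w^{i,\pm}$ is at most $1/8$. By Pinsker's inequality, both total variation distances are at most $1/4$. The sets $S^+$ and $S^-$ are together played at most $T$ times, so the two regrets sum to at least $2\eta x(2T-T-T/2)$. Hence
$$\text{one of }w^{i,+},\,w^{i,-}\text{ has regret at least }\eta xT/2.\tag{5}$$

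Only the parent distributions of the two nodes in layer $i+1$ are changed. Bounding KL by $\chi^2$, each has divergence at most
$$\frac{\eta^2}{\rho/2+\eta}+\frac{\eta^2}{\rho/2-\eta}\le12\eta^2.$$

**(a)** With full information the total divergence is at most $24\eta^2T$. Take $\eta=1/(14\sqrt T)$ in (5).

**(b)** Node-level feedback is the vector of activation times, with $\infty$ for inactive nodes. Reveal it in topological order. If $u_i^+$ and $u_i^-$ have the same time, then moving weight between them does not change the conditional law of the next layer's times. By the chain rule and data processing, a round with seed set $S$ contributes divergence at most $24\eta^2q_i(S)$, where $q_i(S)$ is the probability under $w^0$ that the two times differ.

In a layer $i\ge1$ without seeds, the two times can differ in only two ways. Either one of the nodes has no parent, or they have different parents whose times differ. In layer $0$ they can differ only if it contains a seed. With $q_{-1}=0$, we get
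$$q_i\le\mathbf 1\{S\text{ meets layer }i\}+q_{i-1}/2+2/x.$$
If $S$ contains $j$ ladder nodes, summing gives $\sum_{i<x}q_i(S)\le2j+4$.

Under $w^0$, such a set has regret at least $2x(j-1)$ by subadditivity. If the total regret under $w^0$ exceeds $2xT$, we are done. Otherwise the expected sum of $j$ over all rounds is at most $2T$. Then some $i<x$ satisfies
$$\mathbb E_{w^0}\sum_tq_i(S^{(t)})\le8T/x.$$
For this $i$, the total divergence is at most $192\eta^2T/x$. Take $\eta=\sqrt{x/T}/40$ in (5).

**(c)** Join each node of a set $U$ of size $\lfloor n/2\rfloor$ to every node outside $U$. Give weight $1$ to the edges leaving a uniformly random $u^*\in U$, and weight $0$ to all others. Until $u^*$ is seeded, nothing spreads, and each round costs at least $n/2$. The probability that $u^*$ is seeded in the first $x$ rounds is at most $Kx/|U|\le1/2$. The average regret is therefore at least $nx/4$.

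**(d)** Take $K$ pairs $\{u_i^+,u_i^-\}$ pointing to a hub, which points to all remaining nodes with weight $1$. Let $\mathcal A$ consist of the sets with one node from each pair. For independent uniform signs $\xi_i$, give the edge from $u_i^\pm$ weight $(1\pm\xi_i\eta)/(2K)$, where $\eta=\sqrt{K/T}/3$.

Flipping one sign changes the law of the full-information history by KL divergence
$$T\,\frac\eta K\ln\frac{1+\eta}{1-\eta}\le\frac{3T\eta^2}K=\frac13,$$
and hence by total variation less than $1/2$. In each round and each pair, the learner thus picks the worse node with probability at least $1/4$. Each such choice costs $(n-2K)\eta/K\ge n\eta/(2K)$. The average regret is at least $n\eta T/8=n\sqrt{KT}/24$. ∎

## C Technical Lemma

**Lemma 4.** *If $Z\sim\mathrm{Bin}(N,a)$ and $N\epsilon\ge2$, then $\mathbb E(Z/N+\epsilon)^{-2}\le4(a+\epsilon)^{-2}$. Consequently $\mathbb E(Z/N+\epsilon)^{-1}\le2(a+\epsilon)^{-1}$.*

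*Proof.* The case $a=0$ is immediate. For $a>0$, the identity
$$\frac{1}{(j+1)(j+2)}\binom Nj=\frac1{(N+1)(N+2)}\binom{N+2}{j+2}$$
gives $\mathbb E\frac1{(Z+1)(Z+2)}\le(Na)^{-2}$. Since $N\epsilon\ge2$, it follows that $\mathbb E(Z/N+\epsilon)^{-2}\le a^{-2}$. The same expectation is at most $\epsilon^{-2}$, and $\max\{a,\epsilon\}\ge(a+\epsilon)/2$. The second claim follows from Jensen's inequality. ∎
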